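\documentclass[aps,onecolumn,notitlepage]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm,braket}

\newtheorem{thm}{Theorem}[section]
\newtheorem{defn}[thm]{Definition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\J}{\mathcal J}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\ii}{\mathrm i}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}

\title{Theory of the Classical Limit of Quantum Exchange: An Exact Criterion and a Cutoff}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This work asks when, and how fast, repeated barter turns quantum goods into classical ones. Ikeda and Aoki proved that their three-person quantum Kiyotaki--Wright economy converges to a classical state, for one family of entangling gates and for strategies in which twelve prescribed amplitudes vanish. We extend the economy to $N\geq3$ agents whose completed trades leave a receipt. For an arbitrary entangling gate and arbitrary fixed strategies, we give a necessary and sufficient condition for every state to have a classical limit. For the original gates and a bounded number of distinct strategies, we prove that every state is nearly classical after $\frac{N}{4\eta}(\log N+O(1))$ rounds, where $\eta$ is an explicit parameter of the strategies, assumed fixed and positive. This time is attained for each $\eta$. Under the hypothesis of Ikeda and Aoki, $\eta=1$, and coherence disappears with a cutoff at $\frac14N\log N$ rounds whichever of these strategies are played. This is half the time needed for every agent to meet someone.
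\end{abstract}

\maketitle

\section{Introduction}
\subsection{General Remark}
In the model of Kiyotaki and Wright \cite{KW}, agents meet in random pairs, and a good becomes money when people accept it only to pass it on. Ikeda and Aoki \cite{IA} quantized this economy. Their three agents hold goods in superposition and decide on trades by the entangled protocol of Eisert, Wilkens and Lewenstein \cite{EWL}. One round of exchange is a quantum channel $T$ on the eight-dimensional space of stored goods. Their main result \cite[Theorem II.2]{IA} assumes that the entangling gate is $\J=\exp[\ii\theta Y^{\otimes12}]$ and that each of the six two-qubit strategies $U$ obeys
\begin{equation}\label{eq:IA}
\bra{00}U\ket{00}=\bra{11}U\ket{11}=0 .
\end{equation}
It concludes that $T^t\rho$ converges to a classical mixture of holdings for every state $\rho$.

The theorem allows long-run profits to be computed from a Markov chain. However, the strategies satisfying \eqref{eq:IA} form a set of measure zero, and the study of other gates $\J$ is left as a question in \cite{IA}. Moreover, a theorem on three agents does not say how long a large market stays quantum.

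\subsection{Coherence of Quantum Goods in a Market}
The long-time behavior of any channel is governed by its eigenvalues of modulus one \cite{AFK}. For a given economy, the task is to find these eigenvalues from the strategies. Related questions have been studied for coherence breaking channels \cite{BSSW} and for networks with random pairwise unitary interactions \cite{MST,NSJKA}.

The time scale in a large system is not determined by the spectral gap alone. Kastoryano, Reeb and Wolf \cite{KRW} introduced the cutoff phenomenon for quantum Markov chains, that is, an abrupt fall of a distance from nearly 1 to nearly 0. For independent copies of a system they located the convergence time within a factor of two. They removed this factor for primitive semigroups with separable inputs and for semigroups with a unique, pure steady state. Vernier \cite{V} studied cutoffs for quadratic fermionic systems. The same factor of two is at stake in a market, but here the agents interact, different meetings do not commute, and the initial goods may be entangled in any way.

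\subsection{Summary of Our Contribution}
Secs.~\ref{sec:goods} and \ref{sec:circuit} define the economy for $N\geq3$ agents. For $N=3$ it is the economy of \cite{IA}. Sec.~\ref{sec:examples} shows by examples that the conclusion of \cite{IA} can fail when either the gate or the strategies are changed.

In Sec.~\ref{sec:criterion} we remove both hypotheses. Theorem~\ref{thm:1} says that every state has a classical limit exactly when there is no \emph{hoard}, a pair of holdings that no meeting distinguishes and that differ only at agents who never trade. For every gate, almost all strategies have no hoard. For the original gates, one strict inequality per agent can replace \eqref{eq:IA}.

In Sec.~\ref{sec:cutoff} we treat the original gates with a bounded number of distinct strategies. Theorem~\ref{thm:2} gives the optimal worst-case time for the loss of coherence, and a cutoff at $\frac14N\log N$ under \eqref{eq:IA}. The mechanism found in \cite{IA}, that a meeting reveals the goods of its participants, gives only the bound $\frac12N\log N$. At our cutoff time the expected number of agents who have met nobody is still of order $\sqrt N$.

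The closest antecedent of this gain is a lemma of Ambainis and Montanaro \cite[Lemma 3]{AM}: from the uniform superposition over all ways of hiding $O(\sqrt N)$ bits of an $N$-bit string, the string can be recovered with $O(1)$ errors on average. In a market the amplitudes are not uniform. They depend on the string, carry phases, and are entangled with the outcome of the trades. Our Lemma~\ref{lem:decode} needs only a permutation symmetry.

\section{Classical Money as the Limit of Quantum Exchange}
\subsection{\label{sec:goods}Quantum Commodities and Agents}
There are three goods, numbered modulo 3, and $N\geq3$ agents. An agent of type $r$ consumes good $r$ and produces good $r+1$. Each type is present. Every agent stores one unit, and if she receives her consumption good, she consumes it and produces a new unit at once. We write $x_i=0$ if agent $i$, of type $r$, stores good $r+1$, and $x_i=1$ if she stores good $r+2$. The commodity space has the basis $\ket x$, $x\in\{0,1\}^N$. A state is \emph{classical} if it is diagonal in this basis, and $\Delta$ is the channel that deletes all off-diagonal entries.

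We put $D(x,y)=\{i:x_i\neq y_i\}$ and write $x\oplus D$ for $x$ with the bits in $D$ flipped. For a pair $e=\{i,j\}$, let $x_e$ be the restriction of $x$ to $e$. If the two agents hold different goods, let $\tau_ex$ be the holdings after they trade, consume and produce. Agents of the same type simply swap their bits. For types $(r,r+1)$ the possible trades are
\begin{equation}\label{eq:trades}
01\to00\ \ (\text{both consume}),\qquad 11\to00\ \ (\text{the first consumes}),\qquad 00\to10\ \ (\text{the second consumes}).
\end{equation}
At $10$ they hold the same good and cannot trade. So two agents of different types, left to themselves, trade at most twice.

\subsection{\label{sec:circuit}Quantum Circuit for a Round of Exchange}
In each round every agent receives four fresh qubits, divided into halves $b=0,1$. Half $b$ has one qubit for each of the two goods that she could get in return for holding $b$, and the value 1 means consent. Her strategy is a pair of unitaries $U_i^0,U_i^1\in\mathrm U(4)$, fixed in time, where $U_i^b$ acts on half $b$. The entangling gate $\J$ is a unitary on all $4N$ qubits. A uniformly random pair $e=\{i,j\}$ meets, and at holdings $x$ the qubits are brought to the state
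\begin{equation}\label{eq:phi}
\phi_{e,x}=\J^\dagger U_i^{x_i}U_j^{x_j}\Omega,\qquad \Omega=\J\ket{0\cdots0}.
\end{equation}
The pair trades if their goods differ and both consent. Accordingly we split $\phi_{e,x}=\phi^0_{e,x}+\phi^1_{e,x}$, where $\phi^1_{e,x}$ collects the basis strings that lead to a trade. We put
\begin{equation}
p_e(x)=\|\phi^1_{e,x}\|^2,\qquad \gamma_e(x,y)=\braket{\phi^0_{e,y}|\phi^0_{e,x}}.
\end{equation}
A completed trade leaves a receipt that records $x_e$. One round is thus the isometry
\begin{equation}\label{eq:V}
\ket x\mapsto\binom N2^{-1/2}\sum_e\Big(\ket x\ket e\ket{\phi^0_{e,x}}\ket{\text{blank}}+\ket{\tau_ex}\ket e\ket{\phi^1_{e,x}}\ket{x_e}\Big).
\end{equation}
Discarding everything except the goods gives
\begin{equation}\label{eq:T}
T(\ket x\bra y)=\E_e\Big[\gamma_e(x,y)\ket x\bra y+\mathbf 1_{x_e=y_e}\,p_e(x)\ket{\tau_ex}\bra{\tau_ey}\Big].
\end{equation}

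The circuit of \cite{IA} has ancillas that record who consumed. By \eqref{eq:trades}, for $N=3$ they carry the same information as the receipt, so \eqref{eq:T} is the channel of \cite{IA}. For $N>3$ two agents of the same type may trade without consuming, and it is our convention that they also leave a receipt.

If $x_e=y_e$, then $\gamma_e(x,y)=1-p_e(x)$. Hence $T$ acts on classical states as the Markov chain in which a random pair $e$ trades with probability $p_e(x)$. We call it the \emph{classical chain}. Also, \eqref{eq:T} preserves $D(x,y)$. Therefore $T\Delta=\Delta T$, and $T=\bigoplus_DT_D$, where $T_D$ acts on the span of the operators $\ket x\bra{x\oplus D}$.

\subsection{\label{sec:examples}Entangled Strategies and Disclosure of Quantum Goods}
We begin with two economies that do not become classical.

The first satisfies \eqref{eq:IA} but uses another gate. Let $\J$ apply $\exp[-\ii\pi Y/4]$ to the first qubit of every half and $\exp[\ii\theta Y^{\otimes2N}]$ to the remaining qubits. It commutes with all strategies built from $I$ and $Y$, as \cite{IA} requires for classical strategies. Take $U_i^b=X\otimes I$. The first qubits of $\Omega$ are in the state $\ket+$, so $\phi_{e,x}=\ket{0\cdots0}$ and $T$ is the identity.

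The second uses the original gate
\begin{equation}
\J_\theta=\exp[\ii\theta Y^{\otimes4N}],\qquad \Omega=\cos\theta\ket{0\cdots0}+\ii\sin\theta\ket{1\cdots1},
\end{equation}
with $U_i^0=\exp[\ii\alpha]\,Z\otimes I$ and $U_i^1=I\otimes I$. For $x=0\cdots0$ and $y=1\cdots1$ nobody trades, and $T(\ket x\bra y)=\exp[2\ii\alpha]\ket x\bra y$. The entangled state $(\ket x+\ket y)/\sqrt2$, which is $(\ket{231}+\ket{312})/\sqrt2$ in the notation of \cite{IA}, is steady if $\alpha=0$ and rotates forever if $0<\alpha<\pi$.

In both examples the meetings fail to distinguish the holdings. For the gate $\J_\theta$ we measure what a meeting discloses by
\begin{equation}\label{eq:eta}
\eta_i^b=1-\cos^2\theta\,|\bra{00}U_i^b\ket{00}|^2-\sin^2\theta\,|\bra{11}U_i^b\ket{11}|^2,\qquad \eta=\min_{i,b}\eta_i^b .
\end{equation}
Condition \eqref{eq:IA} gives $\eta=1$. The next lemma is a quantitative form of the observation behind the theorem of \cite{IA}.

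\begin{lem}\label{lem:disclose}
Let $\J=\J_\theta$ and $i\in e$. In each basis string occurring in $\phi_{e,x}$, all qubits of the agents outside $e$ have a common value $c$, and half $1-x_i$ of agent $i$ equals $cc$. The strings in which her half $x_i$ differs from $cc$ have total probability $\eta_i^{x_i}$.
\end{lem}
\begin{proof}
The statements hold for the vector $U_i^{x_i}U_j^{x_j}\Omega$, whose two branches have $c=0$ and $c=1$. Each set of strings described in the lemma is closed under flipping all $4N$ bits. Its projector therefore commutes with $Y^{\otimes4N}$, and so with $\J_\theta^\dagger$.
\end{proof}

\subsection{\label{sec:criterion}Emergence of Classical Steady States}
In this subsection the gate and the strategies are arbitrary.

\begin{defn}
Distinct holdings $x,y$ form a hoard with phase $\lambda$ if
\begin{itemize}
\item[(H1)] $\phi_{e,x}=\lambda\phi_{e,y}$ for every pair $e$, and
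\item[(H2)] in the classical chain started at either $x$ or $y$, almost surely no agent of $D(x,y)$ ever trades.
\end{itemize}
\end{defn}

\begin{thm}\label{thm:1}
For any $N\geq3$, any unitary $\J$ and any strategies, the following hold.
\begin{itemize}
\item[(i)] $T^t\rho$ converges to a classical state for every $\rho$ if and only if there is no hoard.
\item[(ii)] $T^t\rho$ converges for every $\rho$ if and only if every hoard has phase 1. In a hoard with another phase, $x$ and $y$ differ at all $N$ agents.
\end{itemize}
\end{thm}

\begin{proof}
We first restrict the phase. Let $D=D(x,y)$ have $2\leq|D|<N$, and suppose that $\phi_{e,x}=\lambda\phi_{e,y}$ for all $e$ meeting $D$. Take distinct $i,j\in D$ and $l\notin D$, and put $R_i=(U_i^{y_i})^\dagger U_i^{x_i}$. The pairs $\{i,l\}$, $\{j,l\}$ and $\{i,j\}$ give
\begin{equation}\label{eq:phase}
R_i\Omega=R_j\Omega=R_iR_j\Omega=\lambda\Omega .
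\end{equation}
Hence $\lambda^2=\lambda$, so $\lambda=1$. A hoard with $|D|=1$ also has phase 1, by (H1) for a pair disjoint from $D$. This proves the last sentence of (ii).

Next suppose that $T_D$ has an eigenvalue $\lambda$ with $|\lambda|=1$. We use the maximum modulus argument of Perron--Frobenius theory \cite{W}. A left eigenvector is a function $h$ on $\{0,1\}^N$, which we normalize by $\max|h|=1$. By \eqref{eq:T},
\begin{equation}
\lambda h(x)=\E_e\Big[\mathbf 1_{e\cap D\neq\emptyset}\,\gamma_e(x,x\oplus D)h(x)+\mathbf 1_{e\cap D=\emptyset}\big((1-p_e(x))h(x)+p_e(x)h(\tau_ex)\big)\Big].
\end{equation}
Let $\mathcal M=\{x:|h(x)|=1\}$. The right side is a convex combination of points of the unit disk. For $x\in\mathcal M$, each point with positive weight must therefore equal $\lambda h(x)$. This has three consequences for $x\in\mathcal M$.
\begin{itemize}
\item[(a)] If $e$ meets $D$, then $\gamma_e(x,x\oplus D)=\lambda$. By the equality case of Cauchy--Schwarz, $p_e(x)=p_e(x\oplus D)=0$ and $\phi_{e,x}=\lambda\phi_{e,x\oplus D}$.
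\item[(b)] If $e\cap D=\emptyset$ and $p_e(x)>0$, then $\tau_ex\in\mathcal M$.
\item[(c)] If $e\cap D=\emptyset$ and $p_e(x)<1$, then $\lambda=1$.
\end{itemize}
We claim that $\lambda=1$ unless $|D|=N$. For $2\leq|D|<N$ this follows from (a) and \eqref{eq:phase}. For $|D|\leq1$, choose a pair $e$ of agents of different types outside $D$. Start in $\mathcal M$ and apply $\tau_e$ as long as $p_e=1$. This stops after at most two steps by \eqref{eq:trades}, and it stays in $\mathcal M$ by (b). Then (c) proves the claim.

Now let $D\neq\emptyset$ and $x\in\mathcal M$. The holdings $x$ and $x\oplus D$ satisfy (H1), by (a) for pairs meeting $D$ and by the claim for the other pairs. By (a) and (b), the sets $\mathcal M$ and $\mathcal M\oplus D$ are closed under the classical chain, and no agent of $D$ trades there. So $x$ and $x\oplus D$ form a hoard with phase $\lambda$.

The powers of a channel are bounded, so its eigenvalues of modulus one have trivial Jordan blocks. If every hoard has phase 1, then 1 is the only such eigenvalue, and $T^t$ converges. If there is no hoard, then also $T_D^t\to0$ for every $D\neq\emptyset$, and all limits are classical.

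Conversely, let $x,y$ be a hoard with phase $\lambda$, and put $D=D(x,y)$. Let $z$ be reachable from $x$ in the classical chain. By (H2), $z$ agrees with $x$ on $D$, and the same trades lead from $y$ to $z\oplus D$. For $e$ meeting $D$, (H2) gives $p_e(z)=p_e(z\oplus D)=0$. Also $\phi_{e,z}=\lambda\phi_{e,z\oplus D}$, because the unitary of a partner outside $D$ cancels from (H1). Thus $\gamma_e(z,z\oplus D)=\lambda$. If some pair is disjoint from $D$, then $\lambda=1$. In either case $T(\ket z\bra{z\oplus D})$ is a combination of operators $\ket{z'}\bra{z'\oplus D}$, with $z'$ reachable, whose coefficients sum to $\lambda$. Let $\rho$ be the pure state $(\ket x+\ket y)/\sqrt2$. Then
\begin{equation}
\Tr\big[(\ket{y_D}\bra{x_D}\otimes I)\,T^t\rho\big]=\tfrac12\lambda^t ,
\end{equation}
where $x_D,y_D$ are the restrictions to $D$. This expectation is zero in every classical state. So $T^t\rho$ has no classical limit, and it has no limit if $\lambda\neq1$.
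\end{proof}

For $N=3$ the criterion is especially simple: there is a hoard exactly when (H1) holds for two distinct holdings at which all three trade probabilities vanish. Indeed, if $|D|\geq2$ then every pair meets $D$, and if $|D|=1$ we may let the other two agents trade until they stop.

\begin{cor}
Every state converges to a classical state in each of the following cases.
\begin{itemize}
\item[(i)] The gate $\J$ is arbitrary, and the strategies lie outside a Haar null subset of $\mathrm U(4)^{2N}$ that depends on $\J$.
\item[(ii)] $\J=\J_\theta$, and $\eta_i^0+\eta_i^1>0$ for every agent $i$.
\end{itemize}
\end{cor}
\begin{proof}
Fix $x\neq y$, an agent $i\in D(x,y)$ and a pair $e\ni i$. Condition (H1) requires $|f|=1$, where $f=\braket{\phi_{e,y}|\phi_{e,x}}$. As a function of $U=U_i^{x_i}$ alone, $f$ has the form $\Tr(MU)$. It vanishes for some unitary $U$, as one sees from a singular value decomposition of $M$ and a cyclic permutation matrix. So $1-|f|^2$ is a nonzero real analytic function on the connected group $\mathrm U(4)^{2N}$, and its zero set is null. There are finitely many $x,y$, which proves (i).

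For (ii), we may assume $\eta_i^{x_i}>0$ after exchanging $x$ and $y$. By Lemma~\ref{lem:disclose}, some string occurs in $\phi_{e,x}$ but not in $\phi_{e,y}$. Hence (H1) fails.
\end{proof}

Case (ii) contains the theorem of \cite{IA}.

\subsection{\label{sec:cutoff}Emergence of a Cutoff in a Large Economy}
From now on $\J=\J_\theta$. A \emph{group} consists of all agents with a given type and a given strategy, and $K\geq3$ is the number of groups. If each type has one strategy, then $K=3$. We study
\begin{equation}
d(t)=\max_\rho\min_{\rho_c\ \text{classical}}\tfrac12\|T^t\rho-\rho_c\|_1,\qquad
d_\diamond(t)=\max_\rho\tfrac12\big\|\big((T^t-T^t\Delta)\otimes\mathrm{id}\big)\rho\big\|_1 .
\end{equation}
In the second maximum the goods may be entangled with any reference system. Thus $d_\diamond(t)$ is the worst error made by measuring the goods at the start and running the classical chain. Clearly $d(t)\leq d_\diamond(t)\leq1$.

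\begin{thm}\label{thm:2}
Let $\J=\J_\theta$, with any $\theta$ and any strategies. Put $\varepsilon=(1-2\eta/N)^t$ and $a=\sqrt N\,\varepsilon$.
\begin{itemize}
\item[(i)] We have $d_\diamond(t)\leq N\varepsilon$ and
\begin{equation}\label{eq:upper}
d_\diamond(t)\leq10\sqrt{Ka}+\frac{5Kt}{N^{3/2}} .
\end{equation}
\item[(ii)] Suppose that $\eta=1$, or that every $U_i^b$ commutes with $Y\otimes Y$ and has $\bra{00}U_i^b\ket{00}=\sqrt{1-\eta}$. Then $d(t)\geq1-8/a^2$.
\end{itemize}
In particular, fix $K$, $\eta>0$ and $u\in\mathbb R$, and let $t=\lfloor\frac N{4\eta}(\log N+u)\rfloor$. Then
\begin{equation}\label{eq:cutoff}
\limsup_{N\to\infty}d_\diamond(t)\leq10\sqrt K\exp(-u/4),\qquad\text{and in case (ii)}\quad\liminf_{N\to\infty}d(t)\geq1-8\exp(u).
\end{equation}
\end{thm}

So for bounded $K$, every economy satisfying \eqref{eq:IA} has a cutoff in both distances at $\frac14N\log N$, with a window $O(N)$. For any other $\eta>0$, the strategies $U_i^b=\sqrt{1-\eta}\,I\otimes I+\ii\sqrt\eta\,Y\otimes Y$ fall under (ii). Hence the constant $\frac1{4\eta}$ cannot be lowered.

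The upper bound rests on two lemmas. The first says that the goods are nearly classical if each holding is well approximated by an observable of the discarded ancillas. These observables need not commute. It combines the Poincar\'e inequality on the cube with a bound on the skew information of Wigner and Yanase \cite{WY} through a purification, a device known from quantum metrology \cite{EMD}. We write $\nu_i\ket x=x_i\ket x$, and $\Delta$ acts on the goods only.

\begin{lem}\label{lem:skew}
Let $\Psi$ be a vector of norm at most 1 for the goods, a reference system and an environment $\mathcal E$, and let $\sigma=\Tr_{\mathcal E}\ket\Psi\bra\Psi$. For any Hermitian operators $H_1,\dots,H_N$ on $\mathcal E$,
\begin{equation}
\tfrac12\|\sigma-\Delta\sigma\|_1\leq2\sqrt\delta,\qquad\text{where}\quad\delta=\sum_i\|(\nu_i-H_i)\Psi\|^2 .
\end{equation}
\end{lem}
\begin{proof}
Regard $\Psi$ as a matrix $M$ with $\sigma=MM^\dagger$. Write $M=BW$, where $B=\sqrt\sigma$ and $W$ is a partial isometry. The vector $(\nu_i-H_i)\Psi$ corresponds to the matrix $E_i=\nu_iM-MH_i^{\mathsf T}$. With $C=E_iW^\dagger$ we have
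\begin{equation}
[\nu_i,B^2]=E_iM^\dagger-ME_i^\dagger=CB-BC^\dagger .
\end{equation}
In an eigenbasis of $B$, with eigenvalues $s_p\geq0$, this gives
\begin{equation}
|(\nu_i)_{pq}|\,|s_p^2-s_q^2|\leq(s_p+s_q)\big(|C_{pq}|^2+|C_{qp}|^2\big)^{1/2}.
\end{equation}
Hence $|(\nu_i)_{pq}|^2(s_p-s_q)^2\leq|C_{pq}|^2+|C_{qp}|^2$, which is trivial when $s_p=s_q=0$. Summing gives $\|[\nu_i,B]\|_2^2\leq2\|E_i\|_2^2$. In terms of the blocks $B_{xy}=\bra xB\ket y$, it follows that
\begin{equation}
\sum_{x\neq y}\|B_{xy}\|_2^2\leq\sum_{x,y}|D(x,y)|\,\|B_{xy}\|_2^2=\sum_i\|[\nu_i,B]\|_2^2\leq2\delta .
\end{equation}
Let $Z_R=\prod_{i\in R}(1-2\nu_i)$ for a uniformly random set $R$ of agents. Then $\Delta\sigma=\E\,Z_R\sigma Z_R$, and $\E\|B-Z_RBZ_R\|_2^2=2\sum_{x\neq y}\|B_{xy}\|_2^2\leq4\delta$. Since $\|B\|_2\leq1$, H\"older's inequality gives $\|\sigma-Z_R\sigma Z_R\|_1\leq2\|B-Z_RBZ_R\|_2$. Averaging over $R$ proves the lemma.
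\end{proof}

The second lemma constructs the observables. Let $I$ be a finite set. Consider a space with an orthonormal basis in which each element carries a word $w\in\{0,1,*\}^I$ with exactly $m_0$ zeros, $m_1$ ones and $k$ stars. Several elements may carry the same word. For each pair $\{i,j\}\subseteq I$, let $\Pi_{ij}$ be an involution of the basis that exchanges the letters $w_i$ and $w_j$. We call a vector $v$ \emph{adapted} to $x\in\{0,1\}^I$ if all words in its support agree with $x$ outside their stars, and $\Pi_{ij}v=v$ whenever $x_i=x_j$. Each such word has exactly $k_b=|\{i:x_i=b\}|-m_b$ stars at the positions where $x_i=b$.

\begin{lem}\label{lem:decode}
Fix $b\in\{0,1\}$. There are Hermitian operators $H_i$, and if $m_b>0$ also Hermitian operators $H_i'$, such that for every $x$ and every $v$ adapted to $x$,
\begin{equation}
\sum_{i\in I}\|(H_i-x_i)v\|^2\leq k_b\|v\|^2,\qquad \sum_{i\in I}\|(H'_i-x_i)v\|^2\leq\frac{k(k_b+2)}{m_b}\|v\|^2 .
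\end{equation}
\end{lem}
\begin{proof}
We take $b=0$. The other case follows by exchanging the letters 0 and 1 and replacing each operator $H$ by $1-H$. Let $P_i$ and $Q_i$ project onto the basis elements with $w_i=0$ and with $w_i=*$, respectively. For $H_i=1-P_i$, the vector $(H_i-x_i)v$ equals $Q_iv$ if $x_i=0$ and vanishes if $x_i=1$. This gives the first bound.

For the second bound, define
\begin{equation}
\Lambda_i=\sum_{j\neq i}\Pi_{ij}P_iQ_j,\qquad \Lambda_i^\dagger=\sum_{j\neq i}\Pi_{ij}Q_iP_j,\qquad H_i'=1-P_i-\frac{\Lambda_i+\Lambda_i^\dagger}{m_0}.
\end{equation}
Let $x_i=0$. We use $\Pi_{ij}v=v$ when $x_j=0$, and $P_jv=0$ when $x_j=1$. This gives
\begin{equation}
\Lambda_iv=m_0Q_iv+v_i,\qquad \Lambda_i^\dagger v=k_0P_iv,\qquad\text{where}\quad v_i=\sum_{j:\,x_j=1}\Pi_{ij}P_iQ_jv .
\end{equation}
The words in the $j$th summand of $v_i$ contradict $x$ at position $j$ and nowhere else. So these summands are orthogonal to each other and to $P_iv$, and $\|v_i\|^2=k_1\|P_iv\|^2$. The term $m_0Q_iv$ cancels $(1-P_i)v=Q_iv$ in $H_i'v$, leaving $H_i'v=-(v_i+k_0P_iv)/m_0$. Since $\sum_i\|P_iv\|^2=m_0\|v\|^2$, we get
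\begin{equation}\label{eq:zeros}
\sum_{i:\,x_i=0}\|H_i'v\|^2=\frac{k_1+k_0^2}{m_0}\|v\|^2 .
\end{equation}

Let $x_i=1$. Then $P_iv=\Lambda_iv=0$, so $(H_i'-1)v=-m_0^{-1}\sum_{j:\,x_j=0}\Pi_{ij}Q_iP_jv$. A basis element in the $j$th summand has $k_0+1$ stars on the zeros of $x$, and $j$ is one of their positions. It therefore occurs in at most $k_0+1$ summands. By Cauchy--Schwarz,
\begin{equation}
\|(H_i'-1)v\|^2\leq\frac{k_0+1}{m_0^2}\sum_j\|Q_iP_jv\|^2=\frac{k_0+1}{m_0}\|Q_iv\|^2 .
\end{equation}
The sum over all $i$ with $x_i=1$ is at most $(k_0+1)k_1\|v\|^2/m_0$. Adding \eqref{eq:zeros} gives the factor $(k_0k+2k_1)/m_0\leq k(k_0+2)/m_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:2}]
\emph{Step 1: transcripts.} A transcript $\omega$ lists, for each of the $t$ rounds, the pair, the basis string of the $4N$ qubits, and the receipt. Iterating \eqref{eq:V} gives an isometry that implements $T^t$,
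\begin{equation}
\ket x\mapsto\sum_\omega A_x(\omega)\ket{x\oplus F(\omega)}\ket\omega .
\end{equation}
Here $F(\omega)$ is the set of agents whose final and initial holdings differ, which can be read from the receipts. We keep only transcripts with $A_x(\omega)\neq0$ for some $x$. Under the law $\PP_x(\omega)=|A_x(\omega)|^2$, the successive holdings $\xi_0=x,\xi_1,\dots,\xi_t$ follow the classical chain.

Call a participant of a meeting \emph{exposed} if she trades or if her four qubits differ from $cccc$, with $c$ as in Lemma~\ref{lem:disclose}. The transcript then shows her holding at the start of that round. At her first exposure this is her initial holding. Let $S$ be the set of agents who are never exposed, so that $S\cap F=\emptyset$. The transcript determines a word $w\in\{0,1,*\}^N$, with stars on $S$ and the initial holdings elsewhere. By Lemma~\ref{lem:disclose}, in each round a given agent is exposed with conditional probability at least $2\eta/N$. Hence
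\begin{equation}\label{eq:S}
\PP_x(i\in S)\leq\varepsilon .
\end{equation}

By convexity it suffices to treat a pure input $\sum_x\sqrt{\mu(x)}\ket x\ket{r_x}$, where the $r_x$ are unit vectors of the reference system. Let $\sigma$ be its image under $T^t$. Since $T\Delta=\Delta T$, we must bound $\frac12\|\sigma-\Delta\sigma\|_1$. The state $\sigma$ is a sum of positive operators, one for each transcript. So a set of transcripts contributes at most its $\PP_x$-probability, averaged over $\mu$, to this distance. A transcript with $S=\emptyset$ determines $x$ and contributes nothing. Together with \eqref{eq:S}, this proves $d_\diamond(t)\leq N\varepsilon$.

\emph{Step 2: blocks.} Put two transcripts in the same \emph{block} if they have the same set $F$, the same letters on $F$, and, for every group $G$, the same numbers $m_0,m_1,k$ of letters $0,1,*$ on $G\setminus F$. For a block $\beta$ let
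\begin{equation}
v_{x,\beta}=\sum_{\omega\in\beta}A_x(\omega)\ket\omega,\qquad \|v_{x,\beta}\|^2=\PP_x(\beta).
\end{equation}
For $i,j\in G\setminus F$, let $\Pi_{ij}$ exchange the names $i$ and $j$ throughout a transcript. These agents have the same type and strategy, and $\J_\theta$ is symmetric. So $A_{x'}(\Pi_{ij}\omega)=A_x(\omega)$, where $x'$ is $x$ with the entries $i$ and $j$ exchanged. Thus $\Pi_{ij}$ preserves the block, and Lemma~\ref{lem:decode} applies to its span with $I=G\setminus F$. The vector $v_{x,\beta}$ is adapted to the restriction of $x$ to $I$.

For a given group $G$, let $\ell_b$ be the number of letters $b$ on all of $G$. It depends only on the block. Put $G_b=\{i\in G:x_i=b\}$ and $n_b=|G_b|$. When $v_{x,\beta}\neq0$ we have $k_b=|S\cap G_b|$ and $n_b=\ell_b+k_b$. Set $L=\sqrt N$. Call a block \emph{good} if $|S|\leq L$ and each group has a value $b$ for which
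\begin{equation}
\text{(A)}\ \ \ell_b\leq7L,\qquad\text{or}\qquad\text{(B)}\ \ \ell_b>7L\ \text{ and }\ m_b\geq\ell_b/8 .
\end{equation}

\emph{Step 3: good blocks.} For each good block and each group, fix one such $b$. We define operators $H_i$ separately on the span of each good block. For $i\in G\setminus F$ we use the first family of Lemma~\ref{lem:decode} in case (A) and the second in case (B). For $i\in F$ we use the scalar $1-w_i$, which is her final holding. These choices do not depend on $x$.

In case (A) we have $n_b\leq8L$. In case (B) we have $k_b\leq L<\ell_b/7$, so $m_b\geq7n_b/64$, and also $m_b\geq7L/8$. Since $k\leq L$, in both cases the factor in Lemma~\ref{lem:decode} is at most
\begin{equation}\label{eq:error}
10L\Big(\frac{k_0}{n_0}+\frac{k_1}{n_1}\Big)+\frac{3k}L ,
\end{equation}
with $0/0=0$. We apply Lemma~\ref{lem:skew} to
\begin{equation}
\Psi=\sum_x\sum_{\beta\ \text{good}}\sqrt{\mu(x)}\,\ket{x\oplus F(\beta)}\ket{r_x}\otimes v_{x,\beta}.
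\end{equation}
Two summands differ either in the block or in the final holdings. So they are orthogonal, and they remain orthogonal after $\nu_i-H_i$ is applied. By \eqref{eq:S}, $\E_xk_b\leq n_b\varepsilon$ and $\E_x|S|\leq N\varepsilon$. Summing \eqref{eq:error} over the groups and taking expectations, we find
\begin{equation}
\delta\leq20KL\varepsilon+3N\varepsilon/L=(20K+3)a\leq21Ka .
\end{equation}
The good blocks therefore contribute at most $2\sqrt{21Ka}$.

\emph{Step 4: the other blocks.} Fix $x$. Markov's inequality gives $\PP_x(|S|>L)\leq a$. Suppose that $|S|\leq L$ and that a group $G$ satisfies neither (A) nor (B). Then for both $b$ we have $n_b>7L$, $m_b<n_b/8$ and $k_b\leq n_b/8$. For any group with $n_0,n_1>7L$, define
\begin{equation}
\zeta_s=\frac1{n_1}\sum_{i\in G_1}\xi_s(i)-\frac1{n_0}\sum_{i\in G_0}\xi_s(i).
\end{equation}
Then $\zeta_0=1$, while the event just described implies
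\begin{equation}
\zeta_t=\frac{m_0+k_0}{n_0}+\frac{m_1+k_1}{n_1}-1<-\frac12 .
\end{equation}

Given $\xi_s$, by symmetry all members of $G$ who currently hold $b$ change their holding with the same probability $\alpha_b\leq2/N$. Hence $\E[\xi_{s+1}(i)\mid\xi_s]=\alpha_0+(1-\alpha_0-\alpha_1)\xi_s(i)$ for $i\in G$, and
\begin{equation}
\E[\zeta_{s+1}\mid\xi_s]=(1-\alpha_0-\alpha_1)\zeta_s .
\end{equation}
The factor lies in $[0,1]$, since $n_0>7\sqrt N$ forces $N\geq4$. Only the two participants of a meeting can change their holdings, and each agent participates with probability $2/N$. Therefore
\begin{equation}
\operatorname{Var}(\zeta_{s+1}\mid\xi_s)\leq\E[(\zeta_{s+1}-\zeta_s)^2\mid\xi_s]\leq2\cdot\frac2N\sum_{i\in G}\frac1{n_{x_i}^2}=\frac4N\Big(\frac1{n_0}+\frac1{n_1}\Big)\leq\frac8{7N^{3/2}} .
\end{equation}
The function $g(z)=\min(z,0)^2$ satisfies $g(z+h)\leq g(z)+g'(z)h+h^2$, and $g(qz)\leq g(z)$ for $q\in[0,1]$. Expanding about the conditional mean gives $\E_x g(\zeta_{s+1})\leq\E_x g(\zeta_s)+8/(7N^{3/2})$. Since $g(\zeta_0)=0$, we obtain
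\begin{equation}
\PP_x(\zeta_t<-\tfrac12)\leq4\,\E_x g(\zeta_t)\leq5t/N^{3/2}.
\end{equation}
A union bound over the groups, combined with Step 3, yields
\begin{equation}
d_\diamond(t)\leq2\sqrt{21Ka}+a+5Kt/N^{3/2}.
\end{equation}
If $a\leq1$, then $a\leq\sqrt{Ka/3}$, and $2\sqrt{21}+1/\sqrt3<10$ gives \eqref{eq:upper}. If $a>1$, then \eqref{eq:upper} is trivial.

\emph{Step 5: the lower bound.} Under either assumption of (ii),
\begin{equation}\label{eq:gamma}
\gamma_e(x,y)=(1-\eta)^{|e\cap D(x,y)|}\qquad\text{whenever }x_e\neq y_e .
\end{equation}
Indeed, if $\eta=1$, then $\phi_{e,x}$ and $\phi_{e,y}$ have disjoint supports by Lemma~\ref{lem:disclose}. In the other case the strategies commute with $\J_\theta$, so $\phi_{e,x}=U_i^{x_i}U_j^{x_j}\ket{0\cdots0}$. In a string common to $\phi_{e,x}$ and $\phi_{e,y}$, each agent of $e\cap D(x,y)$ shows $0000$ and refuses to trade. Hence $\gamma_e(x,y)=\braket{\phi_{e,y}|\phi_{e,x}}$, which factorizes over the two agents and gives \eqref{eq:gamma}.

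We now use a distinguishing statistic, as for the random walk on the cube \cite{LP}. Let $X_i$ flip the holding of agent $i$, and let $X_D=\prod_{i\in D}X_i$. By \eqref{eq:T} and \eqref{eq:gamma}, each round multiplies the expectation of $X_D$ by $\E_e\prod_{i\in D}(1-\eta\mathbf 1_{i\in e})$. This nonnegative factor is $1-2\eta/N$ for $|D|=1$. For $|D|=2$ it is
\begin{equation}
1-\frac{4\eta}N+\frac{2\eta^2}{N(N-1)}\leq\Big(1-\frac{2\eta}N\Big)^2 .
\end{equation}
Start from $\ket+^{\otimes N}$. After $t$ rounds, $\sum_iX_i$ has mean $N\varepsilon$ and variance at most $N$. In every classical state it has mean 0 and variance $N$. By Chebyshev's inequality, the outcome $\sum_iX_i\geq N\varepsilon/2$ has probability at least $1-4/a^2$ in the first case and at most $4/a^2$ in the second. This proves (ii).

Finally, at the times in \eqref{eq:cutoff} we have $a\to\exp(-u/2)$ and $t/N^{3/2}\to0$. So \eqref{eq:cutoff} follows from (i) and (ii).
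\end{proof}

\section{Conclusion and Discussion}
In Sec.~\ref{sec:criterion} we replaced the sufficient condition of \cite{IA} by a necessary and sufficient one, valid for every gate, all fixed strategies and any $N\geq3$. In this economy, coherence can last forever only in goods that have stopped circulating. In Sec.~\ref{sec:cutoff} we showed that, for the gate $\J_\theta$, a bounded number of groups and fixed $\eta>0$, the worst-case lifetime of coherence is $\frac N{4\eta}(\log N+O(1))$. Every such economy satisfying \eqref{eq:IA} attains it.

Several questions remain. Theorem~\ref{thm:2} concerns the distance to the classical states, and it does not bound the further time that the classical chain needs to become stationary. If all $N$ agents use different strategies, our bounds under \eqref{eq:IA} place the loss of coherence between $\frac14N\log N$ and $\frac12N\log N$, up to $O(N)$, and we do not know whether the lower value is always correct. For $\eta<1$, the exact time for a particular profile outside case (ii) may depend on the flow of goods. Finally, with fiat goods, or with receipts that record less, a trade need not reveal what was traded. It would be interesting to know whether a superposition can then circulate as money in an equilibrium.

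\end{document}
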